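# Online Equilibrium Learning for Finite Dynamic Auction Markets via Crowding-Aware Bidding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a market of $N$ bidders who meet in random second-price or unit-demand VCG auctions. Each bidder has a Markov state driven by what she wins. Such markets are usually analysed through their mean field equilibrium (MFE). We ask whether a running finite market can learn to reach equilibrium and stay there, and we answer yes. Our rule uses a temporal-difference table corrected by the logarithm of the number of bidders in each state. It needs one trajectory and no model, simulator, contraction or regularization. Suppose a small fraction of auctions offer a random price to a lone bidder. Over $\tau$ auctions per bidder, the rule then loses $\tilde O(1/N+1/\tau)$ in welfare against the best centralized policy. Following it is also an $\tilde O(N^{-1/2}+\tau^{-1/2})$-Nash equilibrium of the finite game. Without random prices, the welfare loss is $\tilde O(N^{-1/2}+\tau^{-1/2})$. All constants are polynomial. In contrast, submitting exact MFE bids can lose a constant amount of welfare in arbitrarily large markets.

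## I. Introduction

Dynamic auctions model advertisers who learn their values by winning [1] and mobile users who bid to empty their queues [2]. Both works prove that an MFE exists and approximates the finite game. The MFE concept, however, does not require the population to approach its stationary law. In [2], simulations suggest that returning market statistics to the bidders leads the market to equilibrium. We know of no feedback rule for which this has been proved.

Learning an MFE has been studied extensively, with repeated auctions as a motivating example [3]. One approach assumes a contractive fixed point map [3], [4]. This generally requires strong regularization, which biases the equilibrium [5]. A second approach assumes monotone rewards and population-independent transitions [6]. A third searches over a low-dimensional interaction with a simulator [7]. For general stationary mean field games, [8] proves PPAD-completeness and shows that an MFE can be a poor approximation to the $N$-player game. It asks when mean field learning is both tractable and relevant to finite populations. For dynamic auctions, three obstacles stand in the way.

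- **Population-Dependent Dynamics.** A bidder's transitions depend on the whole distribution of rival bids. The interaction is high-dimensional and need not be contractive.
- **Instability of the Equilibrium.** Computing an MFE is not enough, because a population that plays it may drift away. For restless bandits this effect is classical [9], and it can be overcome by policies built on a computed relaxation [10], [11]. Those policies do not address incentives.
- **Learning in a Running Market.** The learner cannot freeze or reset the population. Moreover, a bidder may try to exploit the learning process itself.

We overcome all three with a single update rule. The closest finite-population learning guarantee [4] takes $\tilde O(\varepsilon^{-2})$ rounds and has bias $O(N^{-1/2})$, for a regularized equilibrium under contraction. For auctions we obtain the same orders without either condition. We also prove near-optimal welfare, and we show that the learning rule is itself an approximate equilibrium, in the spirit of [12].

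Several ingredients have precedents. Auctioning per-user Q-factors that are learned online appears in [13]. Using a function of physical counts as a dual variable is the mirror backpressure method of [14]. Primal-dual treatments of the Bellman equation appear in [15], and optimistic model estimates in [16]. Our concavity argument adapts one from [17]. The main new step is a Lyapunov function that couples the value table to the real population.

## II. System Models

We write $x\lesssim y$ or $x=O(y)$ for bounds up to an absolute constant. The notation $\tilde O$ also hides logarithms and polynomials in $n,S,D,H$ and, where relevant, $1/\gamma$. We write $\|g\|_\mu^2=\sum_s\mu(s)g(s)^2$.

| Symbol | Meaning |
|---|---|
| $N,\ S,\ D$ | numbers of bidders, states and goods |
| $n,\ \bar M$ | maximum and mean number of participants per auction |
| $H=1/(1-\beta)$ | mean number of participations between resets |
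| $T,\ \tau=\bar MT/N$ | number of auctions, and mean number per bidder |
| $\eta$ | $1/N+1/\tau$ |
| $\mu_t$ | empirical distribution of the $N$ states |

Throughout, $N\ge nS$ and $\tau\ge1$.

### A. Bidder Dynamics

A participant in state $s$ receives an outcome $a\in\{0,1,\dots,D\}$, where $0$ means no good. She earns a reward in $[0,1]$ with mean $r(s,a)$ and moves to a state drawn from $P(\cdot|s,a)$. The law of the reward and the move depends only on $(s,a)$. With probability $1-\beta>0$, her state is then reset to an independent draw from $\nu$. Non-participants keep their states.

The initial histogram of states is arbitrary, and the bidders are labelled uniformly at random. The platform observes states, rewards and moves. It knows $\beta$, but not $r$, $P$, $\nu$ or the law of the auctions.

### B. Auction Model

Each step $t=1,\dots,T$ draws an i.i.d. *market realization*. It consists of a number $M\in\{1,\dots,n\}$ and a finite list of units of the goods. Each unit has a nonnegative reserve price, which is the seller's cost. Then $M$ distinct bidders are drawn uniformly. Each can receive at most one unit.

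For value vectors $v_1,\dots,v_M\in\mathbb R^{D+1}$, let $f(v_1,\dots,v_M)$ be the maximum over assignments of $\sum_i v_{i,a_i}$ minus the cost of the units used. A participant who reports $v$ bids $v_j-v_0$ for good $j$. The VCG auction selects a maximizing assignment uniformly at random.

We use the standard price form of VCG. The list $L$ of a participant's rivals determines prices $p_a\in[0,\infty]$, with $p_0=0$, such that

$$f(L,v)-f(L)=\max_a\,(v_a-p_a).\tag{1}$$

She receives a maximizing outcome $a$ and pays $p_a$. With a single unit, this is the second-price auction.

A *probe* is a realization with $M=1$ and one unit of a uniformly random good, whose reserve price is uniform on $[0,H]$. The following assumption is used only where stated.

**Assumption 1 (Random Prices).** The law of the market realization is a mixture that gives a known weight $\gamma>0$ to probes.

### C. Learning Objective

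Let $\mathrm{Wel}$ be the expected total of rewards minus costs, divided by $N\tau$. Let $\mathrm{OPT}$ be its supremum over all history-dependent assignment policies that know the model. A bidder's *payoff* is her expected total of rewards minus payments, divided by $\tau$.

**Definition 1 (Approximate Equilibrium).** A bidding rule is an $\varepsilon$-Nash equilibrium if no bidder can raise her payoff by more than $\varepsilon$ by changing her own bids. The deviator may know the model and the entire history.

**Problem 1.** Find a polynomial-time learning rule that is an $\varepsilon$-Nash equilibrium and satisfies $\mathrm{OPT}-\mathrm{Wel}\le\varepsilon$, with $N$ and $\tau$ polynomial in $1/\varepsilon$ and the model parameters.

## III. Mean Field Formulation and the Equilibrium Gap

Fix a distribution $\mu$ and a table $Q$ with rows $Q(s)\in\mathbb R^{D+1}$. In the *ideal auction*, the $M$ states are i.i.d. from $\mu$, and a participant in state $s$ reports $Q(s)$. For a quantity $X$ attached to a participant, write $\mathbb E'X=\mathbb E\sum_{i\le M}X_i/\bar M$. Under $\mathbb E'$, her state has law $\mu$ and is independent of her prices. Define

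$$\mathcal W(\mu,Q)=\frac{\mathbb E f(Q(s_1),\dots,Q(s_M))}{\bar M},\qquad u_{\mu,Q}(v)=\mathbb E'\max_a(v_a-p_a).$$

Let $y(s,a)$ be the joint law of her state and outcome, and let $U(s)=u_{\mu,Q}(Q(s))$. The function $\mathcal W$ is convex in $Q$, and $y$ is a subgradient. In the lemmas below, $Q$ has entries in $[0,H]$, and supremum norms of $u$ are taken over $[0,H]^{D+1}$.

**Lemma 1 (Concavity in the Population).** For all $\mu,\mu'$,

$$\|u_{\mu',Q}-u_{\mu,Q}\|_\infty^2\le n^2H\big[\mathcal W(\mu,Q)+\langle\mu'-\mu,U\rangle-\mathcal W(\mu',Q)\big].$$

In particular, the bracket is nonnegative.

*Proof:* See Appendix A.

**Definition 2 (Mean Field Equilibrium).** An MFE consists of $V^*\in[0,H]^S$, a distribution $\mu^*$ and a subgradient $y^*\in\partial_Q\mathcal W(\mu^*,Q^*)$, where $Q^*=r+\beta PV^*$, such that

$$V^*(s)=u^*(Q^*(s))\ \ \forall s,\qquad \mu^*=(1-\beta)\nu+\beta y^*P.\tag{2}$$

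Here $u^*=u_{\mu^*,Q^*}$. The choice of $y^*$ represents tie-breaking.

Fix an MFE, and set

$$J^*=(1-\beta)\langle\nu,V^*\rangle,\qquad W^*=J^*+\mathcal W(\mu^*,Q^*)-\langle\mu^*,V^*\rangle .$$

The *equilibrium gap* of $(\mu,Q)$ is $G=G_1+G_2$, where

$$G_1=\mathcal W(\mu,Q^*)-\mathcal W(\mu,Q)-\langle y,Q^*-Q\rangle,$$

$$G_2=\mathcal W(\mu^*,Q^*)+\langle\mu-\mu^*,V^*\rangle-\mathcal W(\mu,Q^*).$$

The term $G_1\ge0$ is the loss per participant, measured by $Q^*$, from assigning goods according to $Q$. The term $G_2$ is nonnegative by Lemma 1.

**Lemma 2 (Welfare Identity).** An MFE exists, and $\mathrm{OPT}\le W^*+O(n^3H\eta)$. If all participants at step $t$ report from a table $Q_t$ determined by the past, then

$$\mathrm{Wel}=W^*-\frac1T\sum_t\mathbb E\,G(\mu_t,Q_t)+O(n^3H\eta).$$

*Proof:* See Appendix B.

The gap also controls bids and prices. Let $q_j(s)=(Q(s,j)-Q(s,0))^+$, define $q^*$ likewise, and set

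$$d(s)=\max_j|q_j(s)-q_j^*(s)|,\qquad \varphi(s)=\mathbb E'[Q^*(s,a)-p_a\mid s]-V^*(s).$$

We need $\varphi$ only on the support of $\mu$. Payments are at most $H$, so $|\varphi|\le2H$.

**Lemma 3 (Error Bound).** Under Assumption 1, each of $\|d\|_\mu^2$, $\|u_{\mu,Q}-u^*\|_\infty^2$ and $\|\varphi\|_\mu^2$ is at most $\Lambda G$, where $\Lambda=50n^3DH/\gamma$.

*Proof:* See Appendix C.

## IV. Online Solution via Crowding-Aware Learning and Auction

### A. The Learning Rule

Choose a gain $\kappa\ge H$. Let $\iota=\log(4SDn^2T^2)$ and $\theta_1=0\in\mathbb R^S$. Let $k_t(s,a)$ count the observations of $(s,a)$ before step $t$, and let $\hat r_t,\hat P_t$ be the empirical estimates. Step $t$ has three parts.

- **Valuation.** With $w_t(s)=\mu_t(s)+n/N$, the platform computes

$$V_t(s)=\operatorname{clip}_{[0,H]}\big(\theta_t(s)-\kappa\log w_t(s)\big),\tag{3}$$

$$Q_t(s,a)=\min\Big\{H,\ \hat r_t(s,a)+\beta\hat P_tV_t(s,a)+H\sqrt{\tfrac{S+\iota}{k_t(s,a)}}\Big\}.$$

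  It sets $Q_t(s,a)=H$ when $k_t(s,a)=0$.

- **Bidding.** A participant in state $s$ reports $Q_t(s)$, and the VCG auction is run.

- **Update.** Let $p^1,\dots,p^M$ be the participants' price vectors. For every state $s$,

$$\theta_{t+1}(s)=\theta_t(s)+\frac1N\sum_{i\le M}\Big[\max_a\big(Q_t(s,a)-p_a^i\big)-V_t(s)\Big].\tag{4}$$

A step takes $O(S^2D+nSD)$ operations, in addition to the assignment problems that determine the prices.

**Remark 1 (Comparison to Regularization).** The logarithm in (3) lowers the value of a state as it fills, which steers bidders away from it. It changes neither rewards nor the payment rule. Since $\theta$ can absorb any fixed value of $\kappa\log w$, it does not bias the equilibrium.

### B. Convergence Analysis

Our Lyapunov function is

$$\mathcal E(\theta,w)=\sum_s\Big[\kappa\max_{z\in Z_s}\Big(\zeta(s)z-\tfrac12w(s)z^2\Big)-\mu^*(s)\theta(s)\Big],\tag{5}$$

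where $\zeta=e^{(\theta-V^*)/\kappa}$ and $Z_s=[e^{-V^*(s)/\kappa},e^{(H-V^*(s))/\kappa}]$. The next lemma bounds its leading drift term.

**Lemma 4 (Drift Inequality).** For any $\mu$, $Q$ and $V\in[0,H]^S$, set

$$h=e^{2(V-V^*)/\kappa},\qquad b=Q-r-\beta PV,\qquad F=(1-\beta)\nu+\beta yP-\mu .$$

Then

$$\langle\mu h-\mu^*,U-V\rangle-\frac\kappa2\langle h,F\rangle\le-G+\frac{8H}\kappa\|\varphi\|_\mu^2+8\langle y,b^+\rangle+\|b^-\|_\infty.\tag{6}$$

*Proof:* See Appendix D.

A subscript $t$ denotes evaluation at $(\mu_t,Q_t,V_t)$. Define

$$\varepsilon_0=n^3S\big(\kappa+HD\sqrt\iota\big)\eta .$$

**Lemma 5 (Average Gap).** Suppose that all bidders, except possibly one, follow the rule. Then

$$\frac1T\sum_t\mathbb E\Big[G_t-\frac{8H}\kappa\|\varphi_t\|_{\mu_t}^2\Big]\lesssim\varepsilon_0 .$$

*Proof:* See Appendix E.

### C. Welfare and Equilibrium Guarantees

**Theorem 1 (Welfare in Every Market).** Without Assumption 1, the rule satisfies

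$$\mathrm{OPT}-\mathrm{Wel}\lesssim\varepsilon_0+H^3/\kappa .$$

For $\kappa=H\sqrt{2/\eta}$, this is $\tilde O(N^{-1/2}+\tau^{-1/2})$.

**Theorem 2 (Equilibrium Learning in a Finite Market).** Let Assumption 1 hold and take $\kappa=16H\Lambda$. Then:

1. $\mathrm{OPT}-\mathrm{Wel}\lesssim\varepsilon_0=\tilde O(1/N+1/\tau)$.
2. The rule is an $\varepsilon$-Nash equilibrium with $\varepsilon\lesssim\sqrt{\Lambda\varepsilon_0}=\tilde O(N^{-1/2}+\tau^{-1/2})$.
3. Bids and market conditions track the MFE:
$$\frac1T\sum_t\mathbb E\big[\|d_t\|_{\mu_t}^2+\|u_t-u^*\|_\infty^2\big]\lesssim\Lambda\varepsilon_0 .$$

A platform that can offer each good can enforce Assumption 1 itself.

**Corollary 1 (Inserted Probes).** In an arbitrary market, replace each auction by a probe with probability $\gamma$, and take $\kappa=16H\Lambda$. The rule is an $O(\sqrt{\Lambda\varepsilon_0})$-Nash equilibrium of the modified market. Its welfare is at least the original $\mathrm{OPT}$ minus $O(\gamma H+\varepsilon_0)$. For $\gamma$ of order $\eta^{1/4}$, both errors are at most $\eta^{1/4}$ times a polynomial in $n,S,D,H,\iota$.

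*Proof:* Both theorems and the corollary are proved in Appendix F.

## V. A Market in Which Equilibrium Bids Fail

One might instead learn the MFE first and then bid accordingly. This can fail even when the MFE is known exactly.

**Theorem 3 (Failure of Fixed Equilibrium Bids).** There is a single-good market with $S=3$ and $n=2$ that satisfies Assumption 1, together with an MFE and constants $c,C>0$, with the following property. If all bidders always report $Q^*$, then

$$\mathrm{Wel}\le W^*-c$$

for all $N\ge C$, all $\tau\ge C\log N$ and every initial histogram.

*Proof:* See Appendix G.

**Remark 2 (Interpretation).** On this market our rule attains $W^*-\tilde O(\eta)$, with bids that are on average within $\tilde O(\sqrt\eta)$ of the equilibrium bids. A vanishing correction that responds to the population therefore removes a constant loss.

## VI. Summary

A finite dynamic auction market can learn equilibrium and near-optimal welfare along a single trajectory, with polynomial dependence on all parameters. This holds even when its MFE is unstable under fixed bids. The results require finite, observed states and payments that do not affect the state, so hard budgets are not covered. The incentive guarantee uses probes, either naturally present or inserted. We have not optimized the polynomial factors.

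## Appendix A: Proof of Lemma 1

Fix a market realization and a list $L$ of value vectors. For two further bidders with vectors $v,v'\in[0,H]^{D+1}$, possibly equal, define

$$K_L(v,v')=f(L,v)+f(L,v')-f(L,v,v')-f(L).$$

We first show that $K_L$ is positive semidefinite. Up to the additive term $\sum_iv_{i,0}$, the function $f$ is the weight of a maximum-weight matching between bidders and units.

Take optimal matchings $\mathcal M_1$ for $(L,v,v')$ and $\mathcal M_2$ for $(L,v'')$. In their symmetric difference, the component of $v$ is a path, possibly trivial. This path enters bidders only through $\mathcal M_2$ edges, so it avoids $v'$. Hence $v$ and $v'$ lie on different paths, and $v''$ lies on at most one of them.

If $v''$ is not on the path of $v$, exchange the two matchings along that path. This gives

$$f(L,v,v')+f(L,v'')\le f(L,v')+f(L,v,v''),$$

that is, $K_L(v,v')\ge K_L(v,v'')$. The other case is symmetric. We obtain the familiar exchange inequality for gross substitutes,

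$$K_L(v,v')\ge\min\{K_L(v,v''),K_L(v',v'')\}.$$

The same exchange without $v''$ gives $K_L\ge0$.

For each $x\ge0$, the relation $K_L(v,v')>x$ is thus symmetric and transitive. On a finite set, its indicator matrix consists of disjoint all-ones diagonal blocks and zeros. Therefore $K_L=\int_0^\infty\mathbf 1[K_L>x]\,dx$ is positive semidefinite. Also $K_L(v,v)\le H$, because the marginal contributions in (1) lie in $[0,H]$.

Let $\Delta=\mu'-\mu$ and $\mu_\lambda=\mu+\lambda\Delta$. Write $K_L(v,\Delta)=\sum_s\Delta(s)K_L(v,Q(s))$, and extend this notation bilinearly. Let $L$ consist of $M-2$ rows of $Q$ drawn from $\mu_\lambda$, with terms for $M=1$ taken to be zero. Since $\sum_s\Delta(s)=0$,

$$\frac{d}{d\lambda}\mathcal W(\mu_\lambda,Q)=\sum_s\Delta(s)\,u_{\mu_\lambda,Q}(Q(s)),$$

$$\frac d{d\lambda}u_{\mu_\lambda,Q}(v)=-\mathbb E'[(M-1)K_L(v,\Delta)].$$

The second derivative of $\mathcal W(\mu_\lambda,Q)$ is therefore $-k(\lambda)$, where $k(\lambda)=\mathbb E'[(M-1)K_L(\Delta,\Delta)]\ge0$. The bracket in the lemma equals $\int_0^1(1-\lambda)k(\lambda)\,d\lambda$. By Cauchy–Schwarz,

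$$|u_{\mu',Q}(v)-u_{\mu,Q}(v)|^2\le nH\int_0^1k(\lambda)\,d\lambda .$$

Each member of $L$ is drawn from $\mu'$ with probability $\lambda$ and from $\mu$ otherwise. Hence $k$ is a nonnegative combination of terms $\lambda^i(1-\lambda)^j$ with $i+j\le n-2$. Multiplying such a term by $1-\lambda$ multiplies its integral by $(j+1)/(i+j+2)\ge1/n$. Thus $\int k\le n\int(1-\lambda)k$. ∎

## Appendix B: Proof of Lemma 2

*Existence.* Given $(V,\mu)$, put $Q=r+\beta PV$. Map $(V,\mu)$ to the set of pairs

$$\big(U,\ (1-\beta)\nu+\beta y'P\big),\qquad y'\in\partial_Q\mathcal W(\mu,Q).$$

The function $\mathcal W$ is nondecreasing in $Q$, and adding $x$ to row $s$ adds $x\mu(s)$ to it. So every subgradient is nonnegative with state marginal $\mu$. Also $U\in[0,H]^S$. The correspondence has nonempty compact convex values, and its graph is closed because $\mathcal W$ and $U$ are continuous. Kakutani's theorem gives (2).

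*Coupling.* Condition on the past and draw the participants with replacement. With probability at least $1-2n^2/N$, they are distinct and exclude any one specified bidder. This gives a fact that we use repeatedly.

**(C)** The expectation of a one-step quantity bounded by $B$ differs by $O(Bn^2/N)$ between the real and ideal auctions. This remains true if one bidder deviates. It also applies to a given bidder's rivals, conditional on her being drawn.

*Welfare.* Let $s^+$ be a participant's state after her move and possible reset. Given $(s,a)$,

$$r(s,a)=J^*+Q^*(s,a)-V^*(s)+\big[V^*(s)-\mathbb EV^*(s^+)\big].\tag{7}$$

In expectation, the brackets telescope along each bidder's history to at most $H$ in absolute value. They contribute $O(H/\tau)$ to $\mathrm{Wel}$.

For any assignment, $\sum_iQ^*(s_i,a_i)$ minus the cost is at most $f(Q^*(s_1),\dots,Q^*(s_M))$. By (C), the remaining terms of (7), net of cost, have conditional mean per step at most

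$$\bar M\big[J^*+\mathcal W(\mu_t,Q^*)-\langle\mu_t,V^*\rangle\big]+O(n^3H/N)=\bar M(W^*-G_2)+O(n^3H/N).$$

For the auction with table $Q_t$, this mean equals $\bar M(W^*-G_1-G_2)+O(n^3H/N)$. Sum over $t$ and divide by $N\tau=\bar MT$. ∎

## Appendix C: Proof of Lemma 3

The quantity $\bar MG_1$ is the expectation of a nonnegative loss. Consider a probe for good $j$ whose price $x$ lies strictly between $q_j(s)$ and $q_j^*(s)$. The decision is then wrong for $Q^*$, and it loses at least $|x-q^*_j(s)|$. Integrating over $x$ gives

$$G_1\ge\frac{\gamma\|d\|_\mu^2}{2nDH}.\tag{8}$$

Matching weights depend only on the positive parts of the bids. Replacing the rivals' rows $Q(s_i)$ by $Q^*(s_i)$ therefore changes (1) by at most $2\sum_id(s_i)$. Let $\Lambda_0=n^3DH/\gamma$. By (8) and Lemma 1,

$$\|u_{\mu,Q}-u^*\|_\infty\le2n\|d\|_\mu+\sqrt{n^2HG_2}\le\sqrt{8\Lambda_0G_1}+\sqrt{\Lambda_0G_2}\le3\sqrt{\Lambda_0G}.$$

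Next fix $s$, and put $q_0=q_0^*=0$. Prices are nonnegative, so the outcome $a$ maximizes $q_a-p_a$. Hence

$$\max_{a'}(q^*_{a'}-p_{a'})\le q_a^*-p_a+2d(s).$$

Define $\ell(s)=\mathbb E'[(Q^*(s,0)-Q^*(s,a))^+\mid s]$. It follows that

$$0\le u_{\mu,Q}(Q^*(s))-\mathbb E'[Q^*(s,a)-p_a\mid s]\le2d(s)+\ell(s).$$

It is feasible to withdraw every assigned good with $Q^*(s,a)<Q^*(s,0)$, so $\langle\mu,\ell\rangle\le G_1$. Since $\ell\le H$, we get $\|\ell\|_\mu^2\le HG_1$. Using (2),

$$\|\varphi\|_\mu\le\|u_{\mu,Q}-u^*\|_\infty+2\|d\|_\mu+\|\ell\|_\mu\le(4+2\sqrt2)\sqrt{\Lambda_0G}\le\sqrt{\Lambda G}.\qquad∎$$

## Appendix D: Proof of Lemma 4

Let $\delta=V-V^*=\frac\kappa2\log h$, so that $Q-Q^*=\beta P\delta+b$.

*The term in $\mu^*$.* We have $\langle\mu,\varphi\rangle=\langle\mu,U-V^*\rangle-\langle y,Q-Q^*\rangle$. Adding the definition of $G$ gives

$$G+\langle\mu,\varphi\rangle=\mathcal W(\mu^*,Q^*)-\langle\mu^*,V^*\rangle-\mathcal W(\mu,Q)+\langle\mu,U\rangle .$$

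Apply Lemma 1, then the subgradient inequality for $y^*$, and then (2):

$$\begin{aligned}\mathcal W(\mu,Q)+\langle\mu^*-\mu,U\rangle&\ge\mathcal W(\mu^*,Q)\\&\ge\mathcal W(\mu^*,Q^*)+\langle y^*,\beta P\delta+b\rangle\\&\ge\mathcal W(\mu^*,Q^*)+\langle\mu^*-(1-\beta)\nu,\delta\rangle-\|b^-\|_\infty .\end{aligned}$$

The last two displays combine to give

$$\langle\mu^*,U-V\rangle\ge G+\langle\mu,\varphi\rangle-(1-\beta)\langle\nu,\delta\rangle-\|b^-\|_\infty.\tag{9}$$

*The terms in $h$.* Let $(s,a)\sim y$ and $s'\sim P(\cdot|s,a)$. Then

$$U(s)-V(s)=\varphi(s)+\mathbb E[b(s,a)+\beta\delta(s')-\delta(s)\mid s],$$

$$\langle h,F\rangle=\beta\,\mathbb E[h(s')-h(s)]+(1-\beta)\langle\nu-\mu,h\rangle .$$

The inequality $\log x\le x-1$ gives $h(s)(\delta(s')-\delta(s))\le\frac\kappa2(h(s')-h(s))$. Also $h\le e^2<8$, because $\kappa\ge H$. Therefore

$$\langle\mu h,U-V\rangle-\tfrac\kappa2\langle h,F\rangle\le\langle\mu,h\varphi\rangle+8\langle y,b^+\rangle-\tfrac\kappa{2H}\big[\langle\mu,h\log h-h\rangle+\langle\nu,h\rangle\big].$$

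Subtract (9) and use $\langle\nu,h-\log h\rangle\ge1$. The left side of (6) is at most

$$-G+8\langle y,b^+\rangle+\|b^-\|_\infty+\Big\langle\mu,\ (h-1)\varphi-\frac\kappa{2H}(h\log h-h+1)\Big\rangle .$$

On $(0,8]$ we have $h\log h-h+1\ge(h-1)^2/16$. Finally,

$$(h-1)\varphi-\frac{\kappa(h-1)^2}{32H}\le\frac{8H\varphi^2}{\kappa}.\qquad∎$$

## Appendix E: Proof of Lemma 5

In this appendix, $\Delta$ denotes a one-step increment.

*Step 1: Range of the iterates.* Whatever the bids, each maximum in (4) lies in $[0,H]$. Hence $|\Delta\theta(s)|\le nH/N$, and

$$V_t(s)=H\ \Rightarrow\ \Delta\theta(s)\le0,\qquad V_t(s)=0\ \Rightarrow\ \Delta\theta(s)\ge0.\tag{10}$$

Since $\sum_sw_t(s)\le2$, the first case applies whenever $\theta_t(s)\ge H+\kappa\log2$. So $\theta_t\le2H+\kappa\log2$ and $\zeta_t\le2e^2$.

Initially $\mathcal E\le e\kappa S$. Taking $z=1$ in (5) and using $\zeta-\mu^*\log\zeta\ge0$ shows that $\mathcal E\ge-2\kappa$ at all times.

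*Step 2: Linearization.* The unique maximizer in (5) is $\zeta/w$ clipped to $Z_s$. By (3), it equals $z=e^{(V-V^*)/\kappa}$, so $z^2=h$. Thus $\mathcal E$ is continuously differentiable, with

$$\partial_\theta\mathcal E=\zeta z-\mu^*,\qquad\partial_w\mathcal E=-\kappa h/2 .$$

Along the segment joining consecutive iterates, $\zeta$ and $z$ are $O(1)$. Their logarithms vary by at most $|\Delta\theta|/\kappa+|\Delta\log w|$. The linearization error at state $s$ is therefore at most a constant times

$$\big(|\Delta\theta|+\kappa|\Delta w|\big)\Big(\frac{|\Delta\theta|}\kappa+|\Delta\log w|\Big)\lesssim\frac{\kappa n}N\Big(\frac nN+|\Delta\log w|\Big).$$

Suppose state $s$ holds $m\ge1$ bidders, of whom $j$ participate. Then $\log w(s)$ falls by at most $j/(m+n-j)\le j/m$, whose conditional mean is $\bar M/N$. If $m=0$, it cannot fall. The range of $\log w(s)$ has length at most $\log(2N)$, so

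$$\mathbb E\sum_t|\Delta\log w(s)|\le2\tau+\log(2N).$$

Since $T\le N\tau$, the total expected linearization error is $O(\kappa n^2S\tau/N+\kappa nS)=O(\tau\varepsilon_0)$.

*Step 3: The linear term.* The difference $\zeta z-wh=z(\zeta-wz)$ is positive only if $V=H$ and negative only if $V=0$. By (10), $(\zeta z-wh)\Delta\theta\le0$ at every state. Since $w=\mu+n/N$, the linear term is at most

$$X_t+O(n^2SH/N^2),\qquad X_t=\langle\mu_th_t-\mu^*,\Delta\theta\rangle-\tfrac\kappa2\langle h_t,\Delta\mu\rangle .$$

We have $|X_t|\lesssim\kappa n/N$. In the ideal auction,

$$\mathbb E\Delta\theta=\frac{\bar M}N(U_t-V_t),\qquad\mathbb E\Delta\mu=\frac{\bar M}NF_t .$$

By (C), the conditional mean of $X_t$ is $\bar M/N$ times the left side of (6), up to $O(\kappa n^3/N^2)$. Sum over $t$, use Steps 1 and 2, and divide by $\tau$:

$$\frac1T\sum_t\mathbb E\Big[G_t-\frac{8H}\kappa\|\varphi_t\|^2_{\mu_t}\Big]\lesssim\varepsilon_0+\frac1T\sum_t\mathbb E\big[\langle y_t,b_t^+\rangle+\|b_t^-\|_\infty\big].\tag{11}$$

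*Step 4: Estimation error.* Successive observations of a pair $(s,a)$ can be taken to be i.i.d., whatever the bids. Apply Hoeffding's inequality to the reward and to each subset of states. Take a union bound over all pairs and all counts $k\le nT$. With probability at least $1-1/(nT)$,

$$|\hat r-r|+\beta|(\hat P-P)V|\le H\sqrt{(S+\iota)/k}$$

for all pairs, all counts and all $V\in[0,H]^S$. On this event, $0\le b_t\le2H\sqrt{(S+\iota)/k_t}$. In every case $|b_t|\le H$, so the complementary event contributes $O(H\eta)$ to (11).

The first $2n$ visits to a pair contribute at most $2nH$ to the sum of $b_t^+$ over participations. At the $j$-th visit with $j>2n$, we have $k_t\ge j/2$. The expected number of participations is $N\tau$. By Cauchy–Schwarz and Jensen's inequality,

$$\mathbb E\sum_t\sum_ib_t^+(s_i,a_i)\lesssim nSDH+H\sqrt{(S+\iota)SD\,N\tau}.$$

Divide by $N\tau$, use $(N\tau)^{-1/2}\le\eta$, and apply (C). The last term of (11) is $O(\varepsilon_0)$. ∎

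## Appendix F: Proofs of Theorems 1 and 2 and Corollary 1

Write $\bar G=\frac1T\sum_t\mathbb EG_t$.

*Theorem 1.* Since $|\varphi|\le2H$, Lemma 5 gives $\bar G\lesssim\varepsilon_0+H^3/\kappa$. Now apply Lemma 2.

*Theorem 2.* By Lemma 3 and the choice of $\kappa$, we have $\frac{8H}\kappa\|\varphi_t\|^2_{\mu_t}\le G_t/2$. Lemma 5 then gives $\bar G\lesssim\varepsilon_0$, with or without a deviator. Claims 1 and 3 follow from Lemmas 2 and 3.

For claim 2, first suppose that everyone complies. By exchangeability, each bidder's payoff equals the average over all bidders. By (7), (C) and Lemma 3, this is

$$J^*+\frac1T\sum_t\mathbb E\langle\mu_t,\varphi_t\rangle+O(n^3H\eta)\ \ge\ J^*-\sqrt{\Lambda\bar G}-O(n^3H\eta).$$

Now let one bidder deviate. Given the past, she is drawn with probability $\bar M/N$. If she is drawn, the market realization has its law under $\mathbb E'$. Her current prices do not depend on her current bid. By (C) and (2), whatever she bids in state $s$,

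$$\mathbb E[Q^*(s,a)-p_a]-V^*(s)\le\|u_t-u^*\|_\infty+O(n^2H/N).$$

By (7) and Lemma 3, her payoff is at most $J^*+\sqrt{\Lambda\bar G}+O(n^3H\eta)$, where $\bar G$ is now evaluated under her deviation. Both values of $\bar G$ are $O(\varepsilon_0)$, and $n^3H\eta\lesssim\sqrt{\Lambda\varepsilon_0}$. This proves claim 2.

*Corollary 1.* Define

$$\mathcal L(V,\mu)=\langle(1-\beta)\nu-\mu,V\rangle+\mathcal W(\mu,r+\beta PV).$$

Lemma 1, the subgradient inequality and (2) give $\mathcal L(V^*,\mu)\le W^*\le\mathcal L(V,\mu^*)$ for all $V$ and $\mu$.

Mark the modified market by a subscript $\gamma$. Probes make up at most a fraction $\gamma$ of its expected participations, so $|\mathcal L_\gamma-\mathcal L|\le\gamma H$ for $V\in[0,H]^S$. Hence

$$W_\gamma^*\ge\mathcal L_\gamma(V_\gamma^*,\mu^*)\ge W^*-\gamma H .$$

Apply Theorem 2 and its proof to the modified market, and Lemma 2 to the original one. The final claim holds because $\Lambda$ and $\kappa$ are proportional to $1/\gamma$. ∎

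## Appendix G: Proof of Theorem 3

Constants in this appendix may depend on the market, but not on $N$ or $T$.

*The market.* The states are $-,0,+$, and $\nu$ is uniform. The intended bids in these states are $q=(1/8,\,2/8,\,3/8)$. There is one unit for sale. With probability $1-g$, two bidders meet and the reserve is zero. With probability $g$, a lone bidder faces a reserve that puts mass $1/4$ uniformly on each of $[0,\frac18]$, $[\frac18,\frac28]$, $[\frac28,\frac38]$ and $[\frac38,H]$. Assumption 1 holds with $\gamma=g/4$.

Apart from resets, the only moves are the following:

- State $0$ moves to $+$ after a loss and to $-$ after a win.
- State $+$ moves to $0$ with probability $5/16$ after a win.
- State $-$ moves to $0$ with probability $5/16$ after a loss.

Let $x=\mu(+)-\mu(-)$ and $o=\mu(0)$. Under the bids $q$, the dynamics are unchanged if we exchange $+$ with $-$ and winning with losing. The $x$-component of the drift $F$ therefore has the form $x\rho(\mu)$, with $\rho$ a polynomial.

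At the limiting values $\beta=1$ and $g=0$,

$$F(\pm)=o\big(\mu(\pm)+\tfrac o2\big)-\tfrac5{16}\,\mu(\pm)\big(1-\tfrac12\mu(\pm)\big).$$

Thus $\rho=o-\frac5{32}(1+o)$. On the line $x=0$, the drift of $o$ is $-o+\frac5{64}(1-o)(3+o)$. It changes sign at $o=1/5$, where $\rho=1/80$. By continuity, we may fix $\beta<1$ and $g>0$ for which a rest point $\mu^*$ has $\rho(\mu^*)>0$.

Let $R(s)=\mathbb E'(q(s)-p_1)^+$ be the expected surplus at $\mu^*$. Set

$$r(s,0)=\tfrac12-R(s),\qquad r(s,1)=r(s,0)+q(s).$$

These rewards lie in $[0,1]$. The constant function $V^*=H/2$ satisfies (2) together with $\mu^*$, and it induces the bids $q$. The expected larger of two bids is quadratic in $\mu$, which gives

$$G_2=\frac{1-g}{8\bar M}\Big[(\mu(+)-\mu^*(+))^2+(\mu(-)-\mu^*(-))^2\Big].\tag{12}$$

*Escape from equilibrium.* Choose a neighbourhood $\mathcal U$ of $\mu^*$ on which $\rho\ge\rho_0>0$. Let $A=16/\rho_0$ and $\psi(x)=\log(x^2+A/N)$. Conditional on the past, (C) gives

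$$\mathbb E\Delta x=\frac{\bar M}Nx\rho+O(N^{-2}).$$

Also $|\Delta x|\le4/N$. The resets ensure that $\sigma^2=N^2\mathbb E(\Delta x)^2$ lies in $[\sigma_0^2,16]$ for a constant $\sigma_0>0$.

We have $|\psi'|=O(N^{1/2})$ and $|\psi'''|=O(N^{3/2})$. With $\xi=Nx^2$, Taylor's theorem gives

$$N\,\mathbb E\Delta\psi=\frac{2\bar M\rho\,\xi}{\xi+A}+\frac{\sigma^2(A-\xi)}{(\xi+A)^2}+O(N^{-1/2}).$$

On $\mathcal U$, the first two terms sum to at least

$$\frac{\rho_0\xi}{\xi+A}+\frac{\sigma_0^2A}{(\xi+A)^2}\ge c_1>0,$$

uniformly in $\xi\ge0$. Everywhere, they sum to at least $-C_1$ for a constant $C_1$.

The range of $\psi$ has length $O(\log N)$. Let $\pi$ be the expected fraction of steps spent outside $\mathcal U$. Summing over $t$ gives

$$c_1(1-\pi)-C_1\pi\le O\big(\tau^{-1}\log N+N^{-1/2}\big).$$

So $\pi$ is bounded below by a positive constant when $N\ge C$ and $\tau\ge C\log N$. By (12), so is $\bar G$. Lemma 2 completes the proof, after enlarging $C$. ∎
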